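# On White's Condition in Models with Few Decision States

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how many transitions White's condition can require in an N-state dynamic programming model in which few states offer a choice of action. With one such state and a fixed number k of actions, the worst case is of order $N^{k+1}$. With one such state and any number of actions, it is $\exp((1+o(1))\sqrt{N\ln N})$. With two such states, each having two actions, it is $2^{N-o(N)}$, and testing the condition is PSPACE-complete. Each of our examples lacks just one transition to satisfy the sufficient condition of Anthonisse and Tijms, under which fewer than N transitions suffice.

KEY WORDS & PHRASES: *Dynamic programming, White's condition, products of stochastic matrices, decision states, PSPACE-completeness.*

## 1. INTRODUCTION

Let a dynamic programming model have a set I of N ≥ 2 states, finite action sets A(i) and transition probabilities q(j|i,a). Write F for the set of stationary policies and P(f) for the transition matrix of f ∈ F. We call i a *decision state* if A(i) has more than one element. The following condition is due to WHITE [10].

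WHITE'S CONDITION: *For some state r, integer ν ≥ 1 and number α > 0, every product $P(f_1)\cdots P(f_\nu)$ with $f_1,\dots,f_\nu\in F$ has all entries in column r at least α.*

It gives the error bound $O((1-\alpha)^{\lfloor n/\nu\rfloor})$ after n steps of undiscounted value iteration. The least possible ν, over all r and α, will be called the *horizon* $\nu^*$ of the model.

ANTHONISSE & TIJMS [1] proved that White's condition holds, with $\nu^*<N$, when some state r has these two properties:

(a) every P(f) has a single recurrent class, and this class contains r;

(b) q(r|r,a) > 0 for every a ∈ A(r).

They also showed by an example that (b) cannot be replaced by aperiodicity of r under every P(f). Their example has one decision state with two actions, and it satisfies

(b′) q(r|r,a) > 0 for all but one a ∈ A(r).

One may therefore hope that a short horizon and an easy test survive in models close to that example. We find out how far this is true. For models satisfying White's condition the largest horizons are as follows, whether or not (a) and (b′) are imposed.

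| Decision states | Largest horizon |
|---|---|
| at most one, with k actions (k fixed) | $\Theta(N^{k+1})$ |
| one, with any number of actions | $\exp((1+o(1))\sqrt{N\ln N})$ |
| two, with two actions each | $2^{N-o(N)}$ |

No horizon exceeds $2^N$, so four stationary policies already produce the largest possible exponential rate. The condition can be tested in polynomial time in the first case, while the test is PSPACE-complete in the last.

For a single matrix the order N² goes back to WIELANDT [11]. Cycles of coprime lengths are a standard source of the function in the second line; see CHROBAK [2]. COHEN & SELLERS [3] obtained the sharp bound $2^N-2$ for positivity of all products from an unrestricted set of nonnegative matrices. Related questions are PSPACE-complete for alternating automata over one letter (see JANČAR & SAWA [7]) and for synchronization in decision processes (DOYEN, MASSART & SHIRMOHAMMADI [4]). Those results place no bound on the number of decision states.

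Closest to our last construction is the work of ENCISO & JUST [6], who built monotone Boolean networks with cycles of length $c^N$ for every c < 2. We borrow from them the use of a circulating memory and of code words of equal weight. Their processor grows as c approaches 2. In our setting a decision state with two actions is a single binary conjunction, and one of the two must stay idle. The difficulty is to make the remaining conjunction do all the computing and also maintain a memory of almost one bit per state.

## 2. RESULTS

Call j a *successor* of action a in state i if q(j|i,a) > 0. Only the successor sets will matter, and in the examples each action has the uniform distribution on its successors. For X ⊆ I define

$$T(X)=\{i \mid \text{every } a\in A(i) \text{ has a successor in } X\}.$$

The map T is monotone and T(I) = I. Put $X_t(r)=T^t(\{r\})$ and $\Sigma(r)=\{t\ge0\mid r\in X_t(r)\}$. Let ν(r) be the least t with $X_t(r)=I$, or ∞ if there is none.

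We first collect some elementary facts. Parts (ii) and (iii) adapt arguments of [1] and of DULMAGE & MENDELSOHN [5].

**LEMMA 1.**

(i) *White's condition holds if and only if some ν(r) is finite. In that case $\nu^*=\min_r\nu(r)<2^N$.*

(ii) *If r satisfies (a) and Σ(r) contains two consecutive integers, then ν(r) is finite.*

(iii) *If ν(r) is finite and 0 < d ∈ Σ(r), then ν(r) ≤ d(N−1).*

(iv) *If a path of length j leads from r to r′ and has no decision state before its endpoint, then ν(r′) ≤ ν(r) + j.*

PROOF. For a vector v ≥ 0 with support X, the support of P(f)v contains T(X), with equality for a suitable f. By induction, $X_t(r)$ is the set of i such that $[P(f_1)\cdots P(f_t)]_{ir}>0$ for all $f_1,\dots,f_t$. Since F is finite, and the sets $X_t(r)$ cannot repeat before reaching I, we get (i).

If d ∈ Σ(r), then $X_t(r)\subseteq X_{t+d}(r)$ for all t. Thus Σ(r) is closed under addition, and in (ii) it contains all large integers. As shown in [1], property (a) gives a partition of I into layers $S_0=\{r\},S_1,\dots$ such that each action of a state in $S_j$, j ≥ 1, has a successor in an earlier layer. By induction on j, each layer lies in $X_t(r)$ for all large t. This proves (ii).

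In (iii) the chain $X_0(r)\subseteq X_d(r)\subseteq X_{2d}(r)\subseteq\cdots$ must increase strictly until it reaches I. In (iv) we have $r\in X_j(r')$, and monotonicity applies. □

It will suffice to give examples for a sequence of sizes with bounded gaps. Indeed, adding single-action states that lead to r and are never entered preserves (a), (b′) and White's condition, and does not lower the horizon.

**THEOREM 1.** *Fix k ≥ 1, and consider models in which one state has k actions and all others have one. If White's condition holds, then $\nu^*\le N^{k+1}$; hence the condition can be tested in polynomial time. There is a $c_k>0$ such that, for all large N, some such model satisfies (a), (b′) and White's condition and has $\nu^*\ge c_kN^{k+1}$.*

PROOF. *Upper bound.* Let c be the state with k actions, and let ν(r) be finite. If c cannot be reached from r, then r lies on a cycle of at most N single-action states, and Lemma 1(iii) gives ν(r) ≤ N(N−1).

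Otherwise ν(c) is finite by Lemma 1(iv). Let d be the least positive element of Σ(c). Then d is the least common length of k first-return paths from c to c, one starting with each action. The k-tuples of states on these paths at times 1,…,d−1 are distinct, since a repetition would allow us to shorten all the paths. So $d\le (N-1)^k+1$, and Lemma 1(iii) gives the bound. To test the condition, compute $X_t(r)$ for $t=N^{k+1}$ and every r.

*A family of models.* Take pairwise coprime integers $p_1,\dots,p_k\ge2$ with product Q, and integers $s_a\in[2,p_a+1]$ coprime to $p_a$. The states are c and k disjoint cycles of lengths $p_a$. One state of each cycle has c as an additional successor. Action a enters the a-th cycle $s_a-2$ steps before this state. The actions a ≥ 2 also have c itself as a successor. Then c satisfies (a) and (b′).

Write Σ = Σ(c). Call t′ ∈ Σ an *a-predecessor* of t if $t-t'\in\{s_a,s_a+p_a,s_a+2p_a,\dots\}$. For t > 0,

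(1) t ∈ Σ if and only if, for each a, either t has an a-predecessor, or a ≥ 2 and t−1 ∈ Σ.

By induction on j and the Chinese remainder theorem, Σ contains for each j ≥ 0 an integer congruent to $js_a$ modulo $p_a$ for all a. Hence Σ meets every residue class modulo each $p_a$, and by (1) it contains all large integers. Lemma 1 shows that White's condition holds and that $\nu^*\ge\nu(c)-N$.

*Choice of the parameters.* Let $m_1=2,m_2,\dots,m_k$ be the first k primes and m their product. For a large integer b put

$$p_a=1+(b+a)m,\qquad s_a\equiv \frac{Q}{p_a}\cdot\frac{p_a-1}{m_a}\pmod{p_a}.$$

A prime dividing two of the $p_a$ would divide m, which is impossible. Thus the $p_a$ are pairwise coprime, and $s_a$ is coprime to $p_a$. Put $C=(k-1)!\,m^{k-1}$ and $L=\lfloor b/C\rfloor$, and note that C ≥ k.

Define the *labels* $i_a(t)\in[0,p_a-1]$ of t by $t\equiv s_ai_a(t)\pmod{p_a}$, and let $n(t)=\lceil mt/Q\rceil$. By the Chinese remainder theorem,

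$$\frac{mt}{Q}\equiv\sum_a i_a(t)\frac{m}{m_a}-\sum_a i_a(t)\frac{m}{m_ap_a}\pmod m .$$

If all labels are at most L, the last sum lies in [0,1), so n(t) is congruent to the first sum. Therefore

(2) among the t whose labels are all at most L, the value n(t) determines each $i_a(t)$ modulo $m_a$.

We also have

(3) if k ≥ 2, then $i_1(t-1)$ and $i_1(t)$ are not both at most L.

For suppose they are, and let $\delta=i_1(t)-i_1(t-1)$. Modulo $p_1$ we have $s_1\delta\equiv1$ and $2s_1\equiv-Q/p_1\equiv-C$. So $p_1$ divides Cδ+2, whose absolute value is at most $b+2<p_1$. Then Cδ = −2, although C ≥ 6.

We now prove by induction on t that

(4) if t ∈ Σ and n(t) < L, then $i_a(t)\le n(t)$ for all a.

This holds for t = 0. For t > 0, all earlier elements of Σ have labels less than L. By (1), t has a 1-predecessor, so $i_1(t)\le L$. If k ≥ 2, then (3) gives t−1 ∉ Σ. Hence t has an a-predecessor $t_a$ for every a, and $i_a(t)=i_a(t_a)+1\le L$. By (2), $n(t_a)\ne n(t)$. Thus $i_a(t)\le n(t_a)+1\le n(t)$, as required.

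By (4), no t ≤ (L−1)Q/m with $i_1(t)=p_1-1$ belongs to Σ. So $\nu(c)\ge(L-1)Q/m-p_1$. This is of order $b^{k+1}$, while N = kmb + O(1). □

**THEOREM 2.** *Among N-state models that satisfy White's condition and have one decision state, with any number of actions, the largest horizon is $\exp((1+o(1))\sqrt{N\ln N})$. The same is true under (a) and (b′).*

PROOF. Let Λ(N) be the largest least common multiple of positive integers with sum at most N. Both Λ(N) and the product of the longest initial sequence of primes with sum less than N are $\exp((1+o(1))\sqrt{N\ln N})$ (LANDAU [8]). A Boolean matrix of order at most N has at most N² + Λ(N) distinct powers (see MARKOWSKY [9]).

For the upper bound, argue as before up to the definition of d. The sets $X_1(c),\dots,X_{d-1}(c)$ are distinct. They arise from the first by powers of the Boolean transition matrix on I∖{c}. Thus d ≤ N² + Λ(N) + 1, and Lemma 1(iii) applies.

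For the lower bound, use the family above with the $p_a$ equal to those primes and $s_a\equiv-1\pmod{p_a}$, and add states to reach N. By (1), the least positive element of Σ is at least 2 and is congruent to −1 modulo Q. Hence $\nu^*\ge Q-1-N$. □

We turn to two decision states.

**THEOREM 3.** *Consider models with exactly two decision states, each with two actions, in which some state r satisfies (a) and (b′) and is aperiodic under every P(f).*

(i) *For each ε > 0 and all large N, some such model satisfies White's condition and has $\nu^*\ge2^{(1-\varepsilon)N}$.*

(ii) *Deciding White's condition for these models is PSPACE-complete.*

For the proof we need a small programming language. Fix an even K ≥ 8 and put h = K+2. Consider a line of cells, with cell p holding a bit $x_p$. A *program* is a fixed finite list of instructions of the forms

$$\mathrm{OR}(p):\ x_p\leftarrow x_{p-1}\vee x_{p-h},\qquad \mathrm{AND}(p):\ x_p\leftarrow x_p\wedge(x_{p-1}\vee x_{p-h}).$$

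We call p−1 and p−h the *parents* of p. Cell hy+i, with 0 ≤ i < h, is written (y,i) and lies in row y and column i. A *word* in a row occupies columns 1,…,K. Columns 0 and K+1 are the *margins*. A cell is *clear* at a point of a program if it holds 0 whatever the data are.

**LEMMA 2.** *Let y′ ≥ y+2. Suppose that rows y−1, y′−1 and y′ are clear, as are the margins of rows y,…,y′. Then a program moves the word in row y to row y′, clears row y, and leaves all other rows as they were.*

PROOF. Take the path

$$(y,1),\dots,(y,K+1),\ (y+1,0),(y+2,0),\dots,(y',0),\ (y',1),\dots,(y',K).$$

Each cell after the first has the preceding cell of the path as a parent. All other parents of its cells are clear and off the path. Applying OR to the cells from last to first therefore shifts the contents one place along the path, and a zero enters at the start. Repeat until the word occupies the last K cells. □

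A *code word* is a word with exactly K/2 ones.

**LEMMA 3.** *Let Φ map a set of pairs of code words to pairs of code words. There are a number G and a program acting on rows 1,…,G with the following property. If rows 1 and 3 hold a pair in the domain of Φ, and the rest of rows 0,…,G is clear, then afterwards rows G−2 and G hold its image and the rest is clear.*

PROOF. For each pair in the domain, form the conjunction of the input bits at which that pair has a one. Since all pairs have the same weight, only the conjunction belonging to the actual input is true. Each output bit is thus either always zero or a disjunction of these conjunctions. So Φ is computed by a circuit of binary AND and OR gates. Let Z exceed K+4 plus the number of its wires, including the output wires.

A bit at p is *loose* if both parents of p are clear; OR(p) then erases it. It can *step* to a clear cell p′ ∈ {p+1, p+h} whose other parent is clear, by OR(p′), OR(p). In particular, if p′ > p and all cells of [p−h,p′] other than p are clear, it can *run* to p′ by unit steps.

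*Separating the input bits.* Start with the upper word. Suppose its first j ≥ 2 bits are in row y. Apply OR to (y+1,j−1),…,(y+1,1), and then to (y,1),…,(y,j−1). This raises the first j−1 bits by one row and leaves bit j loose. After doing this for j = K,…,2, the bits occupy different rows. Highest first, let each step up one row and then run to its destination. Then treat the lower word in the same way. The destinations are the cells (jZ,0), for j = 2K,…,1 in that order.

*Fetching a value.* We shall store the j-th value of the circuit, in topological order, initially at (jZ,0). To fetch a value now at (y,0), apply OR to (y,1), (y+1,0) and (y,0). The value has risen one row, and there is a loose copy at (y,1). Let the copy step to column 2 and then upwards in that column.

If j−1 values have been stored, the choice of Z ensures that all lie in rows at most jZ−4. From (jZ−2,2) the copy can therefore run to any later cell, as long as it stays before the copies already delivered.

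*Gates and outputs.* Let p = (jZ,0). For an OR gate, deliver its operands first to p−1 and then to p−h, and execute OR(p). For an AND gate, deliver them first to p and then to p−1, and execute AND(p). In both cases erase the remaining copies, which are loose.

When all v values have been stored, put G = (v+1)Z+2. Deliver the output bits to their cells in decreasing order of position, omitting those that are always zero. Finally erase the stored values. □

PROOF OF THEOREM 3. A *queue machine* has finitely many control states and letters, and a transition map Φ. With queue length D, its run from $s_0,w_0,\dots,w_{D-1}$ is given by

(5) $\quad(s_{j+1},w_{j+D})=\Phi(s_j,w_j),\qquad j\ge0.$

One control state is *accepting* and is never left. We add a further state *idle*, with Φ(idle,w) = (idle,w). Represent the letters by distinct code words. Do the same for the control states, so that the accepting word begins with 111 and the others with 000. We shall simulate the machine by a model of the required kind.

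*Step 1: moving a packet.* Take G from Lemma 3 and an even number H = 2J ≥ 2. A *segment* consists of rows 0,…,H+G+1 and has S = h(H+G+2) cells. Rows 1,…,H form its *stack*, row H+2 is its *control row*, and row H+4 is its *mailbox*.

At rest, the mailbox holds a letter. The stack and control row are either clear or hold a *packet*, consisting of H letters and a control state. All other cells are clear.

Suppose that a segment holds a packet and the next segment does not. By Lemmas 2 and 3, a program Π can do the following.

1. Apply Φ to the control row and mailbox, using rows H+1,…,H+G+1. This clears the two inputs and produces a new control state and a new letter.
2. Move stack row 1 to the mailbox of the same segment.
3. Move stack rows 2,…,J, then the new letter, then stack rows J+1,…,H, to rows H,H−1,…,1 of the next segment, in that order.
4. Move the new control state to the control row of the next segment.

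In each move, the rows immediately below the source and the target are clear, as Lemma 2 requires. The program reads and writes only within these two segments and leaves both at rest.

Under successive moves of a packet, a new letter occupies the stack rows

$$J+1,\ J,\ J+2,\ J-1,\ \dots,\ 2J,\ 1.$$

So it is put in a mailbox exactly H moves after it was produced.

*Step 2: a periodic schedule.* Let Π have λ instructions, acting at offsets $p_1,\dots,p_\lambda\in[0,2S)$ from the start of the first segment. For integers R ≥ 2 and b ≥ 1 put

$$\mu=\lambda+2,\quad U=R\mu+1,\quad e=b\mu-1,\quad n=Re+b,\quad n'=n-e.$$

Then

(6) $\quad eU+1=\mu n,\qquad n'\ge e,\qquad n'\ge(1-1/R)n.$

Arrange n segments in a ring of ℓ = nS cells, and put M = US. Note that M does not depend on b.

*Event u* is an execution of Π on segments uU and uU+1 (mod n). Its i-th instruction takes place at time $uM+i\ell+p_i$. Thus an instruction at time t acts on cell t mod ℓ, and event u lies within the time interval [uM, uM+(λ+1)ℓ).

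By (6), the indices of two different events sharing a segment differ by 0 or ±e modulo n, and hence by at least e. Since eM = (μn−1)S ≥ (λ+1)ℓ, their time intervals are disjoint. Consequently no two instructions have the same time, and the events have the same effect as if they were executed one after another.

Initially fill all mailboxes, and put packets in the segments uU with 0 ≤ u < n′. Execute the events u = 0,1,2,…. Since n′U ≡ 1 (mod n), event u moves a packet from segment uU to segment (u+n′)U. By induction, the packets before event u are in segments uU,…,(u+n′−1)U, so the target is free.

Let s(u) and w(u) be the control state and mailbox letter read by event u. The same packet next moves at event u+n′, and the same mailbox is next read at event u+n. Hence

(7) $\quad(s(u+n'),\,w(u+D))=\Phi(s(u),w(u)),\qquad\text{where } D=Hn'+n.$

The values s(0),…,s(n′−1) and w(0),…,w(D−1) are the initial contents of the ring and can be chosen freely.

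Take $s(0)=s_0$, make the other initial control states idle, and put $w(jn' \bmod D)=w_j$ for 0 ≤ j < D. This is possible because gcd(n′,D) = gcd(e,n) = 1. Events whose index is not divisible by n′ merely copy their letter. In particular w(jn′) = w(jn′ mod D) for j < D, and w((j+D)n′) = w(jn′+D) for all j. By (7), the pairs (s(jn′),w(jn′)) are therefore the pairs $(s_j,w_j)$ of the run (5).

*Step 3: one recurrence.* Let x(t) be the content of cell t mod ℓ just after time t. Define M-periodic sequences φ and ψ as follows. If $t\equiv i\ell+p_i \pmod M$, let (φ(t),ψ(t)) be (1,0) when instruction i is an OR, and (0,0) when it is an AND. At all other times let it be (0,1). This is unambiguous by Step 2.

Events of negative index would have ended by time $t_0=(\lambda+1)\ell$. So for $t>t_0$,

(8) $\quad x(t)=\big(x(t-\ell)\vee\varphi(t)\big)\wedge\big(x(t-1)\vee x(t-h)\vee\psi(t)\big).$

Let p be the offset of column 2 in the control row. Let χ be the indicator of the times congruent to p+1 or p+2 modulo M. Call $t>t_0$ an *alarm time* if χ(t) = 1 and x(t−1) ∨ x(t−2) = 1.

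The values of x at times uM+p−1, uM+p and uM+p+1 are the first three bits of s(u). Thus there are no alarm times if the machine never accepts. If it first accepts at step j, then no alarm time is less than j, and there are infinitely many pairs of consecutive alarm times.

*Step 4: the model.* Take the N = ℓ+M+1 states

$$r,\qquad z_0,\dots,z_{\ell-1},\qquad o_j\quad(j \bmod M).$$

The single action of $z_j$, j ≥ 1, leads to $z_{j-1}$, and that of $o_j$ leads to $o_{j-1}$. For an M-periodic sequence ξ write $O_\xi=\{o_{t-1}\mid\xi(t)=1\}$. The successor sets at the two decision states are

$$\begin{array}{lll}
z_0:&\{z_{\ell-1}\}\cup O_\varphi &\text{and}\quad \{z_0,z_{h-1}\}\cup O_\psi,\\[2pt]
r:&\{r,z_0,z_1\} &\text{and}\quad O_\chi .
\end{array}$$

For $t\ge t_0$ put $Y_t=\{z_j\mid x(t-j)=1\}\cup\{o_t\}$. Complete the model by adding r as a successor to every action of every state in $Y_{t_0}$.

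Both actions of $z_0$ can enter the cycle of states $o_j$, and that cycle has an exit to r. So r is reachable from every state under every policy, which gives (a). The first action of r has a loop, which gives (b′). The second enters the cycle at two consecutive states, giving return paths whose lengths differ by one. Hence r is aperiodic under every policy.

By construction $T(\{r\})=Y_{t_0}$. By (8), for $t>t_0$,

$$T(Y_{t-1})=\begin{cases}Y_t\cup\{r\}&\text{if } t \text{ is an alarm time},\\ Y_t&\text{otherwise.}\end{cases}$$

Thus $X_{t-t_0+1}(r)$ equals $Y_t$ before the first alarm time. By monotonicity it contains $Y_t$ at all times, and it contains r at every alarm time.

If the machine never accepts, it follows that ν(r) = ∞. If it first accepts at step j, then $\nu(r)\ge j-t_0$, and ν(r) is finite by Lemma 1(ii).

It remains to consider the other columns. When r uses its second action, r and the states $o_j$ form a closed set. So $\nu(z_i)=\infty$ for every i. Lemma 1(iv) gives $\nu(r)\le\nu(o_i)+M$ for every i. We conclude that

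(9) White's condition holds if and only if the machine accepts, and if it first accepts at step j, then $\nu^*\ge j-t_0-M$.

*Step 5: proof of (i).* Put $B=\binom{K}{K/2}-1$. Take as letters the digits 0,…,B−1 and a marker #. The control holds a carry, initially 1, and the initial queue is D−1 zeros followed by #.

On reading a digit, the machine adds the carry in base B, outputs the resulting digit and keeps the new carry. On reading #, it outputs #; it accepts if the carry is 1, and otherwise resets the carry to 1. Each pass through the queue adds one to a number of D−1 digits. So the machine first accepts at step $DB^{D-1}$.

Let b → ∞ with K, H and R fixed. Then N runs through an arithmetic progression, and $t_0+M=O(N)$. By (6), (7) and (9),

$$\liminf_{b\to\infty}\frac{\log_2\nu^*}{N}\ \ge\ \frac{\log_2B}{K+2}\cdot\frac{H}{H+G+2}\cdot\Big(1-\frac1R\Big).$$

The first factor tends to 1 as K grows, and G depends only on K. Choosing K first, and then H and R, makes the product exceed 1−ε.

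*Step 6: proof of (ii).* The sets $X_t(r)$ for $t\le2^N$ can be generated in polynomial space, so the problem is in PSPACE.

For hardness, fix a deterministic one-tape Turing machine that decides a PSPACE-complete language within the cells occupied by its input. Such a machine exists by padding. We use the standard encoding of its computation: write the configurations one after another, each padded to D letters and preceded by a separator, and repeat the final configuration forever. Each letter after the first D+2 is then a fixed function of the letters D+2, D+1 and D places earlier.

A fixed queue machine, whose control remembers the last two letters read, therefore generates this sequence. Let it accept when it reads a letter showing the accepting state of the Turing machine. Fix K large enough to encode this queue machine, and take H = R = 2.

For a given input, choose the least b for which D is large enough to hold a configuration. The model of Step 4 has a number of states linear in the input length. It can be constructed in polynomial time, because $Y_{t_0}$ is found by simulating $t_0=O(N)$ time steps. By (9), it satisfies White's condition exactly when the input is accepted. □

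The results take a simple form when we count stationary policies.

**COROLLARY.** *Fix k. Among N-state models that satisfy White's condition and have exactly k stationary policies, the largest horizon is $\Theta(N^{k+1})$ if k is 1 or a prime, and $2^{N-o(N)}$ if k is composite. For models with k stationary policies, the condition is decidable in polynomial time in the first case and PSPACE-complete in the second.*

PROOF. We have $k=\prod_i|A(i)|$. If k is 1 or a prime, Theorem 1 applies. If $k=k_1k_2$ with $k_1,k_2\ge2$, give the two decision states in Theorem 3 respectively $k_1$ and $k_2$ actions by repeating successor sets. This does not change T. □
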